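# Reliable Policy Gating Singles Out the Free Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energy minimization has recently been shown to yield a softmax dynamics, and a neural circuit, that compose policies from primitives. The objective itself is postulated: on a fixed task, any convex divergence gives a convergent dynamics. Here we show that changing tasks remove this freedom. We call a divergence *reliable* if its gating dynamics forgets its initial state for all primitives and all periodic tasks. We first prove that an $f$-divergence is reliable exactly when the gating temperature is at least $(\kappa_+-\kappa_-)^2/(4(\kappa_++\kappa_-))$, where $\kappa_-$ and $\kappa_+$ are the infimum and supremum of $xf''(x)$. From this threshold upward, policies contract in Hellinger distance at a universal rate. We then prove that, among all regular divergences obeying the data-processing inequality, only multiples of the Kullback–Leibler divergence remain reliable at low temperature. Thus a requirement on the dynamics forces the objective to be the free energy. Finally, we let the primitives change with context. The circuit then has critical temperature $2$, whereas the reduced circuit that stores the policy instead of the weights contracts at every temperature and for every monotone Lipschitz gating rule.

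## Introduction

A circuit that selects behaviors should respond to its input, and not to an arbitrary initial state. This requirement appears as reliability in neurophysiology [15], as the echo state property in recurrent networks [10], and as entrainment in control theory [18]. Normative theories usually begin elsewhere, with an objective such as the free energy [8], and derive a circuit afterwards. We ask whether reliability can determine the objective.

The GateMod model of Rossi, Centorrino, Bullo and Russo [17] makes this question precise. It links an optimization problem for mixing policies (GateFrame) to a softmax dynamics (GateFlow) and to a recurrent circuit (GateNet). GateFlow is a logit dynamics. For a fixed convex objective, such dynamics converge at every temperature [9, 16], so fixed tasks cannot distinguish the free energy from its competitors. Contraction estimates for logit dynamics typically require a temperature that dominates the coupling, or a special interaction structure [6, 12, 22].

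In [17], Euclidean contraction and entrainment are asserted for all smooth convex objectives. The argument uses item 2 of Lemma 7 in its Supplementary Information, which states that $AB+BA\preceq0$ when $A\preceq0\preceq B$. This fails for $A=-\operatorname{diag}(1,0)$ and $B=\mathbf 1\mathbf 1^\top$. We show that the entrainment conclusion also fails in general, and that the cases in which it holds characterize the free energy.

The Kullback–Leibler (KL) divergence has other characterizations. It follows from consistency axioms for inference [19], and it is the only Bregman divergence compatible with data processing [1, 11]. The closest results concern sampling. Among $f$-divergences [5] and separable Bregman divergences [7], only KL has gradient flows that do not need the normalizing constant of the target. These results start from an invariance or a functional form. Here the Bregman form is deduced from stability, and an exact temperature measures how far each $f$-divergence falls short.

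## Set-up

An agent has $d$ actions and $n$ primitives. The primitives are strictly positive probability vectors, and they form the columns of a $d\times n$ matrix $\Pi$, the *library*. Weights $w$ in the simplex $\Delta_n$ define the policy $p=\Pi w$. A *task* consists of a strictly positive reference policy $q$ and a vector of action costs $c$. Given a divergence $D$ and a temperature $\varepsilon>0$, the agent solves

$$\min_{w\in\Delta_n}\; D(\Pi w\,\|\,q)+c^\top\Pi w-\varepsilon\mathcal H(w),\tag{1}$$

where $\mathcal H$ is the entropy. GateFrame is the case $D=D_{\rm KL}$, with $c$ the mismatch between the true and desired transition kernels. The first two terms are then the free energy. The softmax flow associated with Eq. (1) is

$$\tau\dot w=-w+\operatorname{softmax}\!\Big(-\varepsilon^{-1}\Pi^\top\big(\nabla D(\Pi w\,\|\,q(t))+c(t)\big)\Big),\tag{2}$$

where the gradient is taken in the first argument and the task varies in time.

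We call $D$ *reliable at temperature $\varepsilon$* if, for every library and every smooth periodic task, the difference between any two solutions of Eq. (2) in $\Delta_n$ tends to zero. Formal statements and complete proofs of the following results are in the Supplementary Information.

## Results

### Free Energy Gating Contracts under Every Task

For $D=D_{\rm KL}$, any two policies generated by Eq. (2) satisfy

$$\big\|\sqrt{p(t)}-\sqrt{\tilde p(t)}\big\|_2\le e^{-t/(2\tau)}\big\|\sqrt{p(0)}-\sqrt{\tilde p(0)}\big\|_2 .\tag{3}$$

This holds for every temperature, library and continuous task, however large or fast the task variations are. The distance in Eq. (3) is the Hellinger distance, whose infinitesimal form is the Fisher metric. The estimate does not come from geodesic convexity, which KL lacks in this geometry [3].

### Every $f$-Divergence Has an Exact Critical Temperature

Let $D_f(p\|q)=\sum_uq_uf(p_u/q_u)$. Let $\kappa_-$ and $\kappa_+$ be the infimum and supremum of $\kappa(x)=xf''(x)$ over $x>0$, and set

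$$\varepsilon_f=\frac{(\kappa_+-\kappa_-)^2}{4(\kappa_++\kappa_-)},\qquad\text{with }\varepsilon_f=\infty\text{ if }\kappa_+=\infty.\tag{4}$$

Theorem 1 shows that **$D_f$ is reliable if and only if $\varepsilon\ge\varepsilon_f$.** There is no intermediate regime. At and above the threshold, Eq. (3) holds unchanged. Below it, some periodic task produces an exponentially unstable periodic response.

| Divergence | $\kappa(x)$ | $\varepsilon_f$ |
|---|---|---|
| KL, as in the free energy | $1$ | $0$ |
| Jensen–Shannon | $1/(2+2x)$ | $1/8$ |
| KL with its arguments exchanged | $1/x$ | $\infty$ |
| $\chi^2$, squared Hellinger, all $\alpha$-divergences with $\alpha\ne1$ | $\propto x^{\alpha-1}$ | $\infty$ |

### Reliability Forces the Free Energy

Now let $D$ be any smooth divergence on at least three actions whose Hessian is nondegenerate on the diagonal. Theorem 2 shows that reliability at arbitrarily low temperatures implies

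$$D(p\|q)=\theta(q)\big(\Phi(p)-\Phi(q)-\nabla\Phi(q)^\top(p-q)\big)\tag{5}$$

for a positive function $\theta$ and a convex function $\Phi$. The objective must therefore be an expected energy minus a multiple of one task-independent entropy, $-\Phi$. If $D$ also obeys the data-processing inequality, that entropy is Shannon's and $D$ is a multiple of KL (Corollary 1).

### Under Changing Contexts, the Location of Memory Matters

In GateMod, primitives depend on the state of the agent, so the library can also vary. Take $D=D_{\rm KL}$ and absorb $-\ln q$ into $c$. With one time constant per layer, GateNet is

$$\begin{aligned}
\tau_a\dot a&=-a+\Pi(t)w,&\tau_b\dot b&=-b+\ln a,&\tau_y\dot y&=-y-\varepsilon^{-1}\Pi(t)^\top(b+c(t)),\\
\tau_m\dot m&=-m+\mathbf 1^\top e^{y},&\tau_r\dot r&=-r+y-\mathbf 1\ln m,&\tau_w\dot w&=-w+e^{r}.
\end{aligned}\tag{6}$$

Theorem 3 shows that its critical temperature is $2$. For $\varepsilon>2$, it forgets its initial state for all time constants. For $\varepsilon<2$, it can fail to entrain however fast the first five layers are, and so can its slow limit, Eq. (2).

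The same wiring admits another ordering of time scales. Keep the policy layer $a$ dynamic and set the other layers to equilibrium. Writing $p$ for $a$ gives

$$\tau\dot p=-p+\Pi(t)\,g\big(-\Pi(t)^\top(\ln p+c(t))\big),\tag{7}$$

with $g(y)=\operatorname{softmax}(y/\varepsilon)$. For a fixed library, the policies generated by Eq. (2) solve Eq. (7). For a changing library, the two dynamics differ. Theorem 4 shows that Eq. (7) always satisfies Eq. (3), and that the softmax can be replaced by any monotone Lipschitz gate. This includes the gates induced by all strongly convex regularizers, and addresses the convergence part of the question about other composition rules raised in [17].

## Discussion

Within softmax gating, and among regular divergences obeying data processing, the free energy is both sufficient and necessary for reliability at every temperature.

*What do the negative results say about a given agent?* They are worst-case statements, and the libraries used near the thresholds are large. They do not affect the experiments in [17], where the weights are computed at equilibrium for each decision.

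*What remains open?* Tasks and contexts are external signals here, and we do not analyze feedback through the environment. Theorem 4 concerns the reduced circuit. We also leave open the endpoint $\varepsilon=2$ for Eq. (6), and the nature of the attractors below the thresholds.

## Methods

**Why the Hellinger distance contracts.** The leak in Eq. (2) shrinks a policy perturbation $\delta$ at rate $1/\tau$, while no probability can decay faster than this. The leak therefore shrinks $\sum_u\delta_u^2/p_u$ at rate at least $1/\tau$. For KL, this quadratic form is the Hessian of the objective for every task, so monotone feedback only adds dissipation. For other divergences, the task changes the Hessian and the feedback can amplify $\delta$. We bound this effect by a case of Strang's inequality for symmetrized matrix products [21].

**Deriving unstable responses.** Costs can be chosen to produce any smooth positive softmax output along one trajectory. This makes the linearized dynamics a control system. Just below $\varepsilon_f$, the available gain is small and must be accumulated with almost no loss. We find an explicit lossless transfer of a perturbation from one pair of actions to another, follow it by an amplifying phase, and repeat around a ring.

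---

# Supplementary Information

## 1 Introduction

Sec. 2 collects notation and standard tools. Sec. 3 states the results, and Sec. 4 proves them. Time is rescaled so that $\tau=\tau_w=1$.

## 2 Background

The relative interior of $\Delta_n$ is $\Delta_n^\circ$, and $\mathcal T_n=\{v:\mathbf 1^\top v=0\}$. The diagonal matrix with diagonal $v$ is $[v]$. Scalar functions and quotients act entrywise on vectors. When the softmax takes the value $s$, its Jacobian is $G(s)=[s]-ss^\top\succeq0$. Smooth means $C^\infty$.

**Definition 1** (Divergences). A *divergence* is a smooth function $D:\Delta_d^\circ\times\Delta_d^\circ\to[0,\infty)$ that vanishes on the diagonal. Its Hessian in the first argument is $H(p,q)$. It is *regular* if $H(p,p)$ is positive definite on $\mathcal T_d$ for all $p$.

Derivatives are computed using a smooth extension to $p\in\mathbb R^d_{>0}$. The choice does not affect Eq. (2) on the simplex, because $\Pi^\top\mathbf 1=\mathbf 1$. For an $f$-divergence, $H(p,q)=[\kappa(p/q)/p]$. When $D$ is defined for all $d$, reliability refers to all $d$.

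**Definition 2** (Instability). A periodic solution is *unstable* if the transition matrix of its variational equation over one period has an eigenvalue (a *multiplier*) of modulus greater than one.

**Lemma 1** (Unstable solutions). *In a smooth periodic system, the initial conditions whose solutions converge to a given unstable periodic solution form a null set.*

This is the center-stable manifold theorem applied to the period map; see [20, Theorem III.7] and [13]. In particular, an unstable periodic solution of Eq. (2) rules out reliability.

**Lemma 2** (Averaging). *Let $A_j$ and $A$ be uniformly bounded measurable matrix functions on $[0,T]$, with $\int_0^tA_j\to\int_0^tA$ for every $t$. Then the transition matrices of $\dot x=A_jx$ converge to that of $\dot x=Ax$.*

Indeed, the transition matrices are uniformly Lipschitz and $A_j\to A$ weakly. Every uniform limit point therefore solves the limiting integral equation.

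**Lemma 3** (Čencov [4]). *Consider a smooth Riemannian metric on each $\Delta_d^\circ$, $d\ge2$. Suppose that every column-stochastic matrix with exactly one nonzero entry in each row is an isometric embedding. Then the metrics are a common constant multiple of the Fisher metric $[p]^{-1}$.*

## 3 Reliability of Softmax Gating

### 3.1 Changing Tasks

**Theorem 1** (Critical temperature). *Let $f:(0,\infty)\to\mathbb R$ be smooth, convex and not affine, with $f(1)=0$. Let $\varepsilon>0$.*

1. *If $\varepsilon\ge\varepsilon_f$, then Eq. (3) holds for $D=D_f$, every library and every continuous task. For a periodic task, all solutions of Eq. (2) converge exponentially to a single periodic solution.*
2. *If $\varepsilon<\varepsilon_f$, there are a library with linearly independent columns and a smooth periodic task for which Eq. (2) has an unstable periodic solution.*

The rate in Eq. (3) is optimal. Take three primitives approaching distinct point masses, costs that force the gate toward the third, and initial weights $e_1$ and $e_2$. The distance then approaches $\sqrt2e^{-t/2}$.

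**Theorem 2** (Rigidity). *Let $D$ be a regular divergence on $d\ge3$ actions. Suppose that $D$ does not have the form (5) with $\theta>0$ and $\nabla^2\Phi\succ0$ on $\mathcal T_d$. Then there is a library of three primitives such that, for every sufficiently small $\varepsilon$, some smooth periodic task gives Eq. (2) an unstable periodic solution.*

**Corollary 1** (Uniqueness of the free energy). *Let $D$ be a family of regular divergences, one for each $d\ge2$. Suppose that $D(Kp\|Kq)\le D(p\|q)$ for every column-stochastic $K$ without zero rows. The following are equivalent:*

1. *$D$ is reliable along a sequence of temperatures tending to zero;*
2. *$D$ is reliable at every temperature;*
3. *$D$ is a positive multiple of $D_{\rm KL}$.*

### 3.2 Changing Libraries

Here $D=D_{\rm KL}$, and $c$ includes the term $-\ln q$. Solutions of Eq. (6) have $a,m,w>0$.

**Theorem 3** (Critical temperature of the circuit).

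1. *Let $\varepsilon>2$. Let $\Pi(t)$ and $c(t)$ be continuous, with $c$ bounded and the entries of $\Pi$ bounded away from zero. For all positive time constants, any two solutions of Eq. (6) converge exponentially to each other. The same holds for Eq. (2).*
2. *Let $\varepsilon<2$. There are smooth periodic $\Pi(t)$ and $c(t)$ for which Eq. (2) has an unstable periodic solution. For the same $\Pi(t)$ and any sufficiently small $\tau_a,\tau_b,\tau_y,\tau_m,\tau_r$, some smooth periodic cost gives Eq. (6) an unstable periodic solution.*

**Theorem 4** (Memory in the policy layer). *Let $g:\mathbb R^n\to\Delta_n$ be Lipschitz and monotone, that is, $(g(y)-g(\tilde y))^\top(y-\tilde y)\ge0$. For all continuous libraries $\Pi(t)$ and costs $c(t)$, positive solutions of Eq. (7) satisfy Eq. (3).*

## 4 Proving the Statements

### 4.1 Contraction

**Lemma 4.** *Let $R:[0,\infty)\times\mathbb R^d_{>0}\to\Delta_d$ and $\partial_pR$ be continuous. Suppose that*

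$$2\zeta^\top\partial_pR\,[p]\,\zeta\le\zeta^\top[R]\zeta\qquad\text{for all }t,\ p\text{ and }\zeta\in\mathbb R^d.$$

*Then positive solutions of $\dot p=-p+R(t,p)$ satisfy Eq. (3).*

*Proof.* Since $e^{-t}p(0)\le p(t)\le p(0)+\mathbf 1$, solutions exist for all $t\ge0$ and remain positive. Let $\delta$ solve the variational equation. Put $\zeta=\delta/p$ and $V=\sum_u\delta_u^2/p_u$. Then

$$\dot V=2\zeta^\top\dot\delta-\zeta^\top[\dot p]\zeta=-V+2\zeta^\top\partial_pR\,[p]\,\zeta-\zeta^\top[R]\zeta\le-V.$$

For $\theta\in[0,1]$, let $p_\theta$ be the solution with $\sqrt{p_\theta(0)}=(1-\theta)\sqrt{p(0)}+\theta\sqrt{\tilde p(0)}$. With $\delta=\partial_\theta p_\theta$, we have $\|\partial_\theta\sqrt{p_\theta}\|_2^2=V/4$. The curve $\theta\mapsto\sqrt{p_\theta(t)}$ thus has length at most $e^{-t/2}\|\sqrt{p(0)}-\sqrt{\tilde p(0)}\|_2$. ∎

#### Proof of Theorem 1, item 1

The policy solves $\dot p=-p+R$, where

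$$R=\Pi s,\qquad s=\operatorname{softmax}\big(-\varepsilon^{-1}\Pi^\top(f'(p/q)+c)\big).$$

These formulas are defined for all $p>0$. With $C=\Pi G(s)\Pi^\top$, we have $\partial_pR\,[p]=-\varepsilon^{-1}C[\kappa(p/q)]$. Writing $\pi^\alpha$ for the columns of $\Pi$, Jensen's inequality gives, for every $\xi$,

$$0\le\xi^\top C\xi\le\sum_\alpha s_\alpha(\xi^\top\pi^\alpha)^2\le\xi^\top[R]\xi .$$

Let $\bar\kappa=(\kappa_++\kappa_-)/2$ and $k=(\kappa_+-\kappa_-)/(\kappa_++\kappa_-)$, so that $\varepsilon_f=\bar\kappa k^2/2$. Write $[\kappa(p/q)]\zeta=\bar\kappa(\zeta+\xi)$, where $|\xi_u|\le k|\zeta_u|$. Completing the square,

$$-\zeta^\top C(\zeta+\xi)\le\tfrac14\xi^\top C\xi\le\tfrac{k^2}{4}\zeta^\top[R]\zeta .$$

Hence $2\zeta^\top\partial_pR\,[p]\zeta\le(\varepsilon_f/\varepsilon)\,\zeta^\top[R]\zeta$, and Lemma 4 gives Eq. (3).

For a periodic task, $s$ is Lipschitz in $p\in\Pi\Delta_n$, uniformly in time. The difference $v$ between two weight trajectories therefore obeys $\dot v=-v+O(e^{-t/2})$, so $v=O(e^{-t/2})$. Brouwer's theorem, applied to the period map on $\Delta_n$, supplies a periodic solution. ∎

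#### Proof of Theorem 4

For smooth $g$, we have $\partial_pR\,[p]=-\Pi\,Dg\,\Pi^\top$. Its quadratic form is nonpositive by monotonicity, so Lemma 4 applies. A Lipschitz $g$ is the uniform limit of its mollifications, which are monotone and take values in $\Delta_n$. The corresponding solutions converge on bounded time intervals, and Eq. (3) passes to the limit. ∎

### 4.2 Prescribing the Output of the Gate

Given a $T$-periodic signal $s(t)\in\Delta_n$, let $w_s(t)=\int_0^\infty e^{-t'}s(t-t')\,dt'$. This is the periodic solution of $\dot w=-w+s$. Consider

$$\dot\delta=-\delta-\varepsilon^{-1}G(s)\,\Pi^\top H(\Pi w_s,q)\,\Pi\,\delta.\tag{S1}$$

**Lemma 5** (Realization). *Let $s(t)$, $\Pi(t)$ and $q(t)$ be piecewise continuous and $T$-periodic, with the entries of $\Pi$ and $q$ bounded away from zero. Suppose that $n$ rows of $\Pi(t)$ form a constant invertible matrix, and that Eq. (S1) has a multiplier of modulus greater than one. Then Eq. (2) has an unstable periodic solution for some smooth periodic library and task. A constant library can be left unchanged.*

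*Proof.* Mollify the three signals in time, and mix $s$ with a small multiple of the uniform distribution. As these modifications vanish, $w_s$ converges uniformly and the coefficients of Eq. (S1) converge boundedly almost everywhere. By Lemma 2, we may therefore assume that the signals are smooth and that $s>0$.

Using the invertible rows, choose a smooth periodic $c$ such that

$$\Pi^\top c=-\varepsilon\ln s-\Pi^\top\nabla D(\Pi w_s\|q).$$

Then $w_s$ solves Eq. (2), and Eq. (S1) is its variational equation. Since $\mathbf 1^\top\delta$ decays as $e^{-t}$, the expanding multiplier belongs to the restriction to $\mathcal T_n$. ∎

Adding a constant to $c$ changes nothing, so the costs can be taken positive. We use Lemma 5 together with two devices.

**Padding.** Let $\Pi$ be column-stochastic, possibly with zero entries. Fix a $(d+n)\times n$ library $\Pi^*$ whose last $n$ rows form an invertible matrix. For $0<\varrho<1$, put $\Pi_\varrho=(1-\varrho)\binom{\Pi}{0}+\varrho\Pi^*$. This is a library with the rows required in Lemma 5. If $w\in\Delta_n$, $\Pi w$ is bounded away from zero, and $\boldsymbol\kappa\in\mathbb R^{d+n}$ is bounded, then

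$$\Pi_\varrho^\top[\boldsymbol\kappa/\Pi_\varrho w]\Pi_\varrho=\Pi^\top[\boldsymbol\kappa_{1:d}/\Pi w]\Pi+O(\varrho).\tag{S2}$$

Indeed, each added row has a numerator of order $\varrho^2$ and a denominator of order $\varrho$.

**Mass coordinates.** Let primes denote derivatives in $\ell\in[0,L]$. Suppose that $W\ge0$, $W'=s$, and $W(L)=\lambda W(0)$ with $\lambda>1$. Put

$$|W|=\mathbf 1^\top W,\qquad t=\ln\frac{|W|}{|W(0)|},\qquad Y=|W|\,\delta.$$

Then $W/|W|=w_s$, with period $\ln\lambda$. When $H=[\boldsymbol\kappa/\Pi w_s]$, Eq. (S1) becomes

$$W'=s,\qquad Y'=-\varepsilon^{-1}G(s)\,\Pi^\top[\boldsymbol\kappa/\Pi W]\,\Pi Y.\tag{S3}$$

Instability now means that the transition matrix for $Y$ has an eigenvalue of modulus greater than $\lambda$. Multiplying $W$ and $\ell$ by the same positive constant leaves this transition matrix unchanged.

### 4.3 Sharpness of the Critical Temperature

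#### Proof of Theorem 1, item 2

Since $\varepsilon<\varepsilon_f$, a sufficiently large compact interval $\mathcal I\subset(0,\infty)$ satisfies

$$\kappa(\mathcal I)=[\bar\kappa(1-k),\ \bar\kappa(1+k)],\qquad 0<k\le1,\qquad\beta:=\bar\kappa k^2/\varepsilon>2,$$

for suitable $\bar\kappa$ and $k$. We treat the entries of $\boldsymbol\kappa$ as controls with values in $\kappa(\mathcal I)$, and realize them by a reference policy in Step 6.

*Step 1: a system of two cells.* Suppose that $s$ puts weights $\sigma$ and $1-\sigma$ on two columns $\pi,\tilde\pi\in\Delta_d$ of a constant matrix $\Pi$. For $P=\Pi W$ and $Z=\Pi Y$, Eq. (S3) gives

$$P'=\sigma\pi+(1-\sigma)\tilde\pi,\qquad Z'=-\frac{\sigma(1-\sigma)}{\varepsilon}(\pi-\tilde\pi)(\pi-\tilde\pi)^\top[\boldsymbol\kappa/P]Z.\tag{S4}$$

A *cell* $i$ is a pair of actions $i^+,i^-$. We consider states with $P_{i^\pm}=P_i/2$ and $Z_{i^\pm}=\pm Z_i/2$, and write $z_i=Z_i/P_i$. For cells $1$ and $2$, controls $\gamma_i,\chi_i\in[-1,1]$, and a sign $\omega=\pm1$, set

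$$\pi_{1^\pm}=\frac{1\pm\omega k\gamma_1}{2},\qquad\tilde\pi_{2^\pm}=\frac{1\mp\omega k\gamma_2}{2},\qquad\boldsymbol\kappa_{1^\pm}=\bar\kappa(1\mp\omega k\chi_1),\qquad\boldsymbol\kappa_{2^\pm}=\bar\kappa(1\pm\omega k\chi_2).$$

The other entries of $\pi$ and $\tilde\pi$ vanish, and the other entries of $\boldsymbol\kappa$ equal $\bar\kappa$. Direct computation gives

$$(\pi-\tilde\pi)^\top[\boldsymbol\kappa/P]Z=-\omega\bar\kappa k\sum_{i=1}^2(\chi_i-\gamma_i)z_i .$$

Average the right-hand sides of Eq. (S4) over $\omega=\pm1$. The averaged system preserves the form of the state, leaves all other actions unchanged, and reads

$$P_1'=\sigma,\qquad P_2'=1-\sigma,\qquad Z_i'=\gamma_iJ,\qquad J=\beta\sigma(1-\sigma)\sum_{i=1}^2(\chi_i-\gamma_i)z_i.\tag{S5}$$

*Step 2: lossless transfer.* Let $h(x)=\frac12\int_x^1(1-y^3)^{-1/2}dy$. As $x$ decreases from $1$ to some $x_0\in(0,1)$, consider the curve

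$$P_1=h(x)^2,\qquad Z_1=h(x)\sqrt{1-x^3},\qquad P_2=1/x,\qquad Z_2=x.$$

It starts at $P_1=Z_1=0$ and $P_2=Z_2=1$, and it keeps $\sum_iZ_i^2/P_i=1$. We have

$$h(0)<\frac12\int_0^1\frac{dy}{\sqrt{1-y}}=1,\qquad h(x)\le\frac1{2x^2}\int_x^1\frac{y^2\,dy}{\sqrt{1-y^3}}=\frac{\sqrt{1-x^3}}{3x^2}.$$

Since $z_1=\sqrt{1-x^3}/h(x)$ and $z_2=x^2$, the second bound gives $z_1\ge3z_2$. Moreover, $z_1\to3$ as $x\to1$.

The derivatives of $P_1,P_2,Z_1,Z_2$ with respect to $-x$ are, respectively,

$$\frac1{z_1},\qquad\frac1{z_2},\qquad\gamma_1:=\frac12+\frac{3z_2}{2z_1}\in\big[\tfrac12,1\big],\qquad\gamma_2:=-1.$$

Parametrize the curve by $\ell=P_1+P_2-1$, and take $\sigma=z_2/(z_1+z_2)$. The curve then solves Eq. (S5) provided that $J=z_1z_2/(z_1+z_2)$, that is,

$$\beta\sum_i(\chi_i-\gamma_i)z_i=z_1+z_2.\tag{S6}$$

Because $\gamma_1z_1+\gamma_2z_2=(z_1+z_2)/2$, Eq. (S6) holds with $\chi_1=\chi_2=\frac12+\frac1\beta<1$. We use this choice except on a short initial interval, where we take

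$$\chi_1=\gamma_1,\qquad\chi_2=\frac{1+z_1/z_2}{\beta}-1.$$

This also satisfies Eq. (S6). It is admissible because $\chi_2\to4/\beta-1\in(-1,1)$ as $x\to1$. Its purpose is to remove the singular coefficient $1/P_1$ from Eq. (S5) near $\ell=0$.

*Step 3: amplification.* Next fix $\sigma\in(0,1)$ with $\nu:=\beta(1-\sigma)/4>1/2$, which is possible since $\beta>2$. Take $\gamma_1=\frac12$, $\chi_1=1$ and $\gamma_2=\chi_2=0$. Then $dZ_1/dP_1=\nu Z_1/P_1$. Continue until $P_1=\Lambda_0>1$. At that time $Z_1$ equals

$$\mu_0=\sqrt{1-x_0^3}\;h(x_0)^{1-2\nu}\,\Lambda_0^{\nu}.$$

As $x_0\downarrow0$ and $\Lambda_0\downarrow1$, the ratio $\mu_0/\Lambda_0$ tends to $h(0)^{1-2\nu}>1$. Fix $x_0$ and $\Lambda_0$ with $\mu_0>\Lambda_0>1$, and let $Q$ be the final value of $P_2$.

Call Steps 2 and 3 together a *stage*. Apply the same controls, as functions of $\ell$, from $P_1=\eta>0$ and $P_2=1$. The final masses are $\Lambda_0+\eta$ and $Q$. Let $M(\eta)$ be the transition matrix for $(Z_1,Z_2)$. The coefficients of this linear system converge uniformly as $\eta\to0$, because $1/P_1$ is absent near $\ell=0$. Hence $M(\eta)$ converges, and $M_{12}(\eta)\to\mu_0$.

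*Step 4: a ring of cells.* For $N\ge3$, let $\eta>0$ solve $\eta(\Lambda_0+\eta)^{N-1}=Q$, and put $\Lambda=\Lambda_0+\eta$. Then $\eta\to0$ as $N\to\infty$. Arrange $N$ cells in a list, with masses and perturbations

$$(1,\ \eta,\ \eta\Lambda,\dots,\eta\Lambda^{N-2})\qquad\text{and}\qquad(1,\ \xi,\ \xi\mu,\dots,\xi\mu^{N-2}).$$

Apply one stage, with the first cell in the list acting as cell $2$ and the second as cell $1$. Then move the first cell to the end of the list. This multiplies the list of masses by $\Lambda$. It multiplies the list of perturbations by $\mu$ if

$$M_{12}+M_{11}\xi=\mu,\qquad M_{22}+M_{21}\xi=\xi\mu^{N-1}.$$

Eliminating $\xi$ gives

$$\mu=M_{12}+\frac{M_{11}M_{22}}{\mu^{N-1}-M_{21}}.$$

Take a compact interval in $(\Lambda_0,\infty)$ with $\mu_0$ in its interior. On it, the right-hand side converges uniformly to $\mu_0$ as $N\to\infty$. For large $N$, there is thus a solution $\mu>\Lambda$. Fix such an $N$.

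Perform $N$ successive stages, each dilated in $\ell$ by a further factor $\Lambda$. Every cell returns to its place in the list. The vector $P$ is multiplied by $\lambda=\Lambda^N$, and $Z$ is multiplied by $\mu^N>\lambda$.

Finally, add one action $o$ with $Z_o=0$. Append a phase with $\pi=\tilde\pi=e_o$, which multiplies $P_o$ by $\lambda$ and leaves $Z$ unchanged. Choose $P_o(0)$ so large that the cells always hold at most a fraction $\frac14\min(1,\min\mathcal I)$ of the total mass. Let $L$ be the total duration.

*Step 5: a finite library.* The controls are piecewise continuous. Divide each interval of continuity into short intervals. On each of these, replace the controls by their mean values, and run Eq. (S4) with $\omega=1$ for the first half and $\omega=-1$ for the second.

The masses at the division points are unchanged, so $P(L)=\lambda P(0)$ still holds. As the mesh tends to zero, $P$ converges uniformly. The coefficients of the equation for $Z$ then converge to the averaged ones in the sense of Lemma 2. For a fine mesh, the transition matrix $\Psi_Z$ therefore has an eigenvalue of modulus greater than $\lambda$.

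Only finitely many vectors $\pi,\tilde\pi$ now occur. Make them the columns of a constant matrix $\Pi$, and let $s(\ell)$ be the corresponding weights. The choice $W(0)=(\lambda-1)^{-1}\int_0^Ls$ gives $W(L)=\lambda W(0)$ and $\Pi W=P$.

Let $\Psi_Y$ be the transition matrix in Eq. (S3). Then $\Psi_Z\Pi=\Pi\Psi_Y$, and the range of $\Psi_Z-I$ lies in the range of $\Pi$. Consequently, every eigenvalue of $\Psi_Z$ other than $1$ is an eigenvalue of $\Psi_Y$. Thus $\Psi_Y$ has spectral radius greater than $\lambda$.

*Step 6: the task.* Return to the time $t$, pad the library, and put $p=\Pi_\varrho w_s$. For each action $u$ in a cell, choose a piecewise constant $x_u(t)\in\mathcal I$ with $\kappa(x_u)=\boldsymbol\kappa_u$. For the padding actions, choose any $x_u\in\mathcal I$. Define

$$q_u=p_u/x_u\quad(u\ne o),\qquad q_o=1-\sum_{u\ne o}q_u .$$

For small $\varrho$, the choice of $P_o(0)$ ensures that $p_o,q_o\in[\frac12,1]$. Hence $q(t)$ is a probability vector bounded away from zero, and $\kappa(p/q)$ has the prescribed values on all cells.

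The remaining value $\kappa(p_o/q_o)$ is bounded uniformly in $\varrho$. It has no effect on the unpadded system: the primitive $e_o$ always has weight $0$ or $1$ in $s$, so $G(s)\Pi^\top e_o=0$. By Eq. (S2) and Lemma 2, Eq. (S1) has a multiplier of modulus greater than one for small $\varrho$. Lemma 5 completes the proof. ∎

### 4.4 Uniqueness of the Free Energy

#### Proof of Theorem 2

We regard Hessians as bilinear forms on $\mathcal T_d$, which has dimension at least two. We use the following elementary fact.

(∗) *If $\nabla^2\Psi=\nu\,\nabla^2\Phi$ on a connected open subset of $\Delta_d^\circ$, and $\nabla^2\Phi\succ0$ there, then the function $\nu$ is constant.*

Indeed, symmetry of third derivatives gives $d\nu(v_1)\,v_2=d\nu(v_2)\,v_1$ for all $v_1,v_2$. Taking independent vectors yields $d\nu=0$.

*Proportional Hessians imply Eq. (5).* Suppose that $H(p,q)=\nu(p,q)H(p,p)$ for all $p,q$. Near any $p_0$, the form $H(\cdot,p_0)$ is positive definite. By (∗), $H(\cdot,q)$ is a constant multiple of it there. The sign of $\nu(\cdot,q)$ is thus locally constant. Since $\nu(q,q)=1$, it is positive everywhere.

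Fix $q_0$ and put $\Phi=D(\cdot\|q_0)$. By (∗), $H(p,q)=\theta(q)\nabla^2\Phi(p)$ with $\theta>0$. The function $D(\cdot\|q)$ and its differential on $\mathcal T_d$ vanish at $q$, so Eq. (5) follows.

*Nonproportional Hessians imply instability.* Under the hypothesis of the theorem, there are therefore $p_0$ and $q_1$ such that $H_1=H(p_0,q_1)$ is not a multiple of $H_0=H(p_0,p_0)$. Choose $v_1$ such that $H_0(v_1,\cdot)$ and $H_1(v_1,\cdot)$ are linearly independent, and define

$$A(v_2)=\begin{pmatrix}H_0(v_1,v_1)&H_0(v_1,v_2)\\H_1(v_2,v_1)&H_1(v_2,v_2)\end{pmatrix}.$$

The determinant of $A$ vanishes at $v_2=v_1$. Its differential there is

$$H_0(v_1,v_1)H_1(v_1,\cdot)-H_1(v_1,v_1)H_0(v_1,\cdot)\neq0.$$

Hence $\det A<0$ for some $v_2$, which is necessarily independent of $v_1$. Scale both vectors down until

$$\pi^3=p_0-\tfrac14(v_1+v_2),\qquad\pi^1=\pi^3+v_1,\qquad\pi^2=\pi^3+v_2$$

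are positive. These vectors form a library of rank three, and $A$ has an eigenvalue $-\alpha<0$.

On the first half of a period $T$, take $s=(e_1+e_3)/2$ and $q=p_0$. On the second half, take $s=(e_2+e_3)/2$ and $q=q_1$. As $T\to0$, $\Pi w_s\to p_0$ uniformly. In the basis $e_1-e_3,\ e_2-e_3$ of $\mathcal T_3$, the period map of Eq. (S1) is

$$I-T\Big(I+\frac{A}{8\varepsilon}\Big)+o(T).$$

For $\varepsilon<\alpha/8$ and small $T$, it has an eigenvalue greater than one. Lemma 5 applies. ∎

#### Proof of Corollary 1

Item 3 implies item 2 by Theorem 1, and item 2 implies item 1. Assume item 1.

Each embedding in Lemma 3 has a stochastic left inverse, which merges the split actions. By data processing, the embedding preserves $D$, and hence the metric $H(p,p)$. Lemma 3 gives $H(p,p)=C[p]^{-1}$ on $\mathcal T_d$, for a constant $C>0$.

For $d\ge3$, Theorem 2 and Lemma 1 give Eq. (5). Therefore

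$$C\,\nabla^2\Big(\sum_up_u\ln p_u\Big)=\theta(p)\,\nabla^2\Phi(p).$$

By (∗), $\theta$ is constant. Thus $\theta\Phi$ differs from $C\sum_up_u\ln p_u$ by an affine function, and $D=C\,D_{\rm KL}$. The case $d=2$ follows by embedding into three actions. ∎

### 4.5 The Circuit

#### Proof of Theorem 3, item 1

Use the coordinates $X=(\ln a,\,b,\,y,\,\ln m,\,r,\,\ln w)$. Each component of Eq. (6) takes the form

$$\tau_i\dot X_i=\psi_i\big(U_i(t,X)-X_i\big),$$

where $\psi_i(x)$ is either $x$ or $e^x-1$, and

$$U=\big(\ln\Pi w,\ \ \ln a,\ \ -\varepsilon^{-1}\Pi^\top(b+c),\ \ \ln\mathbf 1^\top e^y,\ \ y-\mathbf 1\ln m,\ \ r\big).$$

The maps $\ln w\mapsto\ln\Pi w$, $b\mapsto\Pi^\top b$ and $y\mapsto\ln\mathbf 1^\top e^y$ have nonnegative Jacobians with unit row sums. They are thus $1$-Lipschitz in the maximum norm.

Choose $\vartheta>1$ with $2\vartheta^6\le\varepsilon$. Give the six layers the weights

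$$\vartheta,\quad\vartheta^2,\quad\vartheta^3/\varepsilon,\quad\vartheta^4/\varepsilon,\quad2\vartheta^5/\varepsilon,\quad1,$$

and let $\|X\|$ be the largest ratio of $|X_i|$ to its weight. In this norm, $U(t,\cdot)$ is $\vartheta^{-1}$-Lipschitz. Since $U(t,0)$ is bounded, every sufficiently large ball centered at the origin is forward invariant.

On such a ball, all $\psi_i'/\tau_i$ are bounded below by some $\rho>0$. The Jacobian $[\psi_i'/\tau_i](\partial_XU-I)$ then has logarithmic norm at most $-\rho(1-\vartheta^{-1})$. The ball is convex, so solutions in it converge exponentially to each other [2, 14].

For Eq. (2), solutions are positive for $t>0$. The same argument applies with $X=\ln w$, because the logarithm of the softmax term is $(2/\varepsilon)$-Lipschitz in $X$ for the maximum norm. ∎

#### Proof of Theorem 3, item 2

*The slow dynamics.* Since $\varepsilon<2$, we can fix $\sigma\in(0,1)$ and $\Lambda>1$ with

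$$\Gamma:=2\varepsilon^{-1}(1-\sigma)(\Lambda-\Lambda^{-1})>\Lambda .$$

We use Eq. (S3) with $\boldsymbol\kappa=\mathbf 1$. Take $4N$ pairs of primitives, each consisting of a *carrier* and a *partner*. Label each pair as old or young and give it a sign, with $N$ pairs in each of the four classes. A pair of mass $\rho$ has $W=\sigma\rho$ on its carrier and $W=(1-\sigma)\rho$ on its partner. Initially, old pairs have mass $1$ and young pairs have mass $1/\Lambda$.

A *round* treats the young pairs one at a time, each for a duration $\Lambda-\Lambda^{-1}$. During a treatment, $s$ gives weight $\sigma$ to the treated carrier and $1-\sigma$ to its partner. Each primitive is then a point mass on one of three actions:

- action 1 for the treated carrier and the old carriers of the opposite sign;
- action 2 for the treated partner and the old carriers of the same sign;
- action 3 for all other primitives.

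Consider perturbations $Y$ that equal $\pm X_{\rm old}$ on old carriers of sign $\pm$, and $\pm X_{\rm young}$ on young carriers of sign $\pm$. Each partner takes the negative of its carrier's value. Only the treated pair changes. If $\rho$ is its current mass and $\pm X$ is its carrier's value, Eq. (S3) gives

$$X'=\frac{\sigma(1-\sigma)}{\varepsilon}\,(NX_{\rm old}-X)\left(\frac1{\sigma N+\sigma\rho}+\frac1{\sigma N+(1-\sigma)\rho}\right).$$

As $N\to\infty$, the coefficients converge uniformly to those of $X'=2\varepsilon^{-1}(1-\sigma)X_{\rm old}$.

After the round, exchange the labels old and young. The mass of each class has been multiplied by $\Lambda$. The vector $(X_{\rm old},X_{\rm young})$ has been multiplied by a matrix that converges to

$$\begin{pmatrix}\Gamma&1\\1&0\end{pmatrix}.$$

For large $N$, this matrix has an eigenvalue greater than $\Lambda$. Two rounds, the second dilated by $\Lambda$, restore the labels. They give $W(L)=\Lambda^2W(0)$ and an eigenvalue greater than $\Lambda^2$. Padding and Lemma 5, with $q$ uniform, prove the assertion for Eq. (2).

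*The full circuit.* Keep the smooth signals $\Pi(t)$ and $s(t)>0$ from the proof of Lemma 5. Set $y=\ln s$ and $m=1$. Define $r,w,a,b$, in this order, as the periodic solutions of their linear equations in Eq. (6). Since $\Pi(t)$ has full column rank, a smooth periodic $c$ can be chosen to satisfy the equation for $y$. This gives a periodic solution of Eq. (6). As the five fast time constants tend to zero, $e^r\to s$ and $a\to\Pi w_s$ uniformly.

The variational system consists of $\frac{d}{dt}\delta w=-\delta w+[e^r]\delta r$ and five filters of the form $\tau_i\dot x=-x+\text{input}$. The inputs to $\delta a,\delta b,\delta y,\delta m,\delta r$ are, respectively,

$$\Pi\,\delta w,\qquad\delta a/a,\qquad-\varepsilon^{-1}\Pi^\top\delta b,\qquad s^\top\delta y,\qquad\delta y-\mathbf 1\,\delta m.$$

The output of each filter is bounded by the larger of its initial size and the past supremum of its input. For a fixed initial perturbation, Grönwall's inequality then bounds all variables on $[0,T]$, uniformly in the small time constants. In particular, $\delta w$ is uniformly Lipschitz.

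Along any sequence of vanishing time constants, pass to a subsequence on which $\delta w$ converges uniformly. Each filter in turn then converges, boundedly and locally uniformly on $(0,T]$, to the limit of its input. The limit of $\delta w$ therefore solves Eq. (S1), which determines it uniquely.

Thus the linearized period map converges to a matrix that depends only on $\delta w(0)$, and whose $\delta w$ block is the period map of Eq. (S1). This matrix has an eigenvalue of modulus greater than one. By continuity of eigenvalues, the periodic solution of Eq. (6) is unstable for all sufficiently small time constants. ∎
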